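# Replicated contexts and the identification of mechanistic interaction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under deep determinism, a binary response is fixed by two causal factors, $A$ and $B$, and by a real, though unobserved, context. A real context can in principle be reproduced. We ask how many copies of each context are needed to learn whether $B$ interferes with $A$, and how often. We answer this for factors with $m$ and $n$ levels, exact copies and unconfounded treatments. If the effect of $A$ is monotonic, in a direction that may vary with the context, triplets are necessary and sufficient to decide whether interference occurs. The number is $m+1$ if we assume only that no context shows qualitative interaction, and $m+2$ without restrictions. These numbers are attained by stratified excess risk conditions, which remain valid with imperfect copies. In each of these models, the worst-case ambiguity that $k\le d-2$ copies leave in the prevalence of interference is $\exp\{-\Theta(k^2/d)\}$, up to constant factors, where $d$ is respectively $n+1$, $m+n-1$ and $mn$. The results concern identification, not sample size.

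*Keywords:* Causal inference; Deep determinism; Excess risk; Polynomial approximation; Qualitative interaction; Twin studies.

## 1. INTRODUCTION

Let a binary outcome depend on factors $A$ and $B$ through a relationship $Y=f(A,B,V)$. Berzuini and Dawid (2013) say that $B$ *interferes* with $A$ if, in some context $V=v$, one setting of $B$ prevents the outcome whatever is done to $A$, while under another setting $A$ matters. Under monotonicity in $A$ and suitable causal conditions, they infer interference from

$$\text{Excess risk:}\quad R_{11}-R_{10}-R_{01}>0, \tag{1.1}$$

where $R_{ij}$ is the risk at levels $i,j$ of the dichotomized factors.

Related criteria are given by VanderWeele and Robins (2008), by VanderWeele (2010) for three-level factors, and by VanderWeele and Richardson (2012) for many binary factors. Ramsahai (2013) derives criteria from convex polytopes, Berzuini and Dawid (2016) treat stochastic responses, and Luo and others (2026) study the attribution of an observed outcome to interaction. Criteria based on population risks can be sufficient for interference, but they cannot be necessary, since populations with and without interference may have the same risks.

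Berzuini and Dawid distinguish *formal* determinism, where $V$ is a mathematical device, from *deep* determinism, where it is a physical state of affairs. Condition (1.1) makes no use of this distinction, but a study design can. A physical context may be shared by several units, which can then be treated differently. Aliquots of one specimen, clonal cell cultures and identical twins approximate this situation to varying degrees. For a single binary treatment, two identical units reveal the individual effect (Holland, 1986; Dawid, 2000). Interference, however, is a property of a whole table of responses. How many copies does it require?

To our knowledge this question has not been studied. We answer it for exact copies, unconfounded treatments and finitely many levels, under five sets of structural assumptions. Theorem 4.1 gives the exact number of copies needed to decide whether interference occurs. Theorem 4.2 shows that excess risk, stratified on the outcomes of the other copies, becomes necessary as well as sufficient. Theorem 4.3 determines how fast the worst-case ambiguity in the prevalence of interference falls as copies are added.

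The closest mathematical work concerns approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn and others, 1996) and polynomial approximation of Boolean functions (Buhrman and others, 1999; Sherstov, 2013a,b; Bun and Thaler, 2015). We use this work for the prevalence lower bounds and for the unrestricted model. In the absence of qualitative interaction it would give a requirement of order $\sqrt{mn}$ copies for a fixed accuracy. A new construction shows that the true order is $\sqrt{m+n}$.

## 2. MAIN EXAMPLE

Suppose that cell lines are exposed, or not, to compounds $A$ and $B$. In every line, $B$ has no effect in the absence of $A$. A line is then described by three responses: without $A$, with $A$ alone, and with both compounds. Consider two populations, each an equal mixture of four types:

$$\text{Population I: } 000,\ 011,\ 101,\ 110;\qquad \text{Population II: } 001,\ 010,\ 100,\ 111.$$

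In each type the effect of $A$ has a single direction, so the monotonicity assumption of Berzuini and Dawid holds. Only types $001$ and $010$ show interference. Its prevalence is therefore $0$ in Population I and $1/2$ in Population II.

All risks equal $1/2$ in both populations. Moreover, in both, any two of the three responses are independent. No experiment using two cultures per line can distinguish the populations, however many lines it includes.

Now use three cultures. Give the second $A$ alone and the third both compounds. Restrict attention to lines in which the second does not respond and the third does, and evaluate (1.1) on the first culture, whose treatment is randomized. The excess risk is $0$ in Population I and $1$ in Population II.

## 3. DEEP DETERMINISM AND REPLICATION

Let $A$ have levels $1,\dots,m$ and $B$ levels $1,\dots,n$, with $m,n\ge2$. The *pattern* of a context $v$ is the binary matrix $F$ with entries $F_{ab}=f(a,b,v)$.

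**DEFINITION 3.1 (Interference)** Put $I(F)=1$ if $F$ has both a zero column and a non-constant column, and $I(F)=0$ otherwise. The *prevalence* of interference of $B$ with $A$, under a distribution $P$ of patterns, is $\pi(P)=P\{I(F)=1\}$.

This is the definition of Berzuini and Dawid, applied context by context. We say that interference *occurs* if $\pi>0$.

We consider the five increasing classes of patterns in Table 1. Class $\mathcal F_3$ expresses the monotonicity assumption of Berzuini and Dawid. Class $\mathcal F_4$ excludes qualitative interaction within a context: a change in $B$ never reverses the effect of a change in $A$. Formally, there are no $a,a',b,b'$ with

$$F_{ab}=F_{a'b'}=1,\qquad F_{ab'}=F_{a'b}=0. \tag{3.1}$$

We call such matrices *nested*. This assumption requires no ordering of the levels, and different contexts may rank them differently.

Table 1. *The five classes, with the numbers $\kappa$ and $d$ that appear in Theorems 4.1–4.3*

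| Class | Restriction on each pattern | $\kappa$ | $d$ |
|---|---|---|---|
| $\mathcal F_1$ | Non-decreasing in $a$ and in $b$ | $2$ | $\min(m,n)$ |
| $\mathcal F_2$ | Non-decreasing in $a$ | $2$ | $n$ |
| $\mathcal F_3$ | Non-decreasing in $a$ for all $b$, or non-increasing in $a$ for all $b$ | $3$ | $n+1$ |
| $\mathcal F_4$ | No qualitative interaction | $m+1$ | $m+n-1$ |
| $\mathcal F_5$ | None | $m+2$ | $mn$ |

A set of $k$ units sharing a context reveals at most $k$ entries of its pattern. This motivates the following definition.

**DEFINITION 3.2 (Equivalence and ambiguity)** Distributions $P,Q$ on a class are *$k$-equivalent* if every collection of at most $k$ entries has the same joint distribution under both. We say that $k$ copies *decide* interference in the class if no $k$-equivalent pair has $\pi(P)=0<\pi(Q)$. The *ambiguity* left by $k$ copies is

$$\Delta_k=\max\{|\pi(P)-\pi(Q)|: P,Q\text{ are }k\text{-equivalent}\}.$$

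Thus $\Delta_k$ is the greatest possible width of the sharp bounds on $\pi$.

## 4. ASSUMPTIONS AND TESTING

We sample sets of $k$ units, in which unit $i$ has variables $(A_i,B_i,V_i,Y_i)$. Let $\sigma$ indicate whether the treatments are imposed or merely observed. All probabilities refer to a fixed stratum of a (possibly empty) set $C$ of observed variables.

**CONDITION 4.1 (Structural conditions)**

1. In every regime $Y_i=f(A_i,B_i,V_i)$, and the contexts are unaffected by the treatments.
2. The pattern of each unit belongs to the specified class.

**CONDITION 4.2 (Causal conditions)**

1. $(V_1,\dots,V_k)\perp\!\!\!\perp(A_1,B_1,\dots,A_k,B_k,\sigma)\mid C$.
2. In the regime generating the data, every assignment of treatments to the $k$ units has positive probability.

**CONDITION 4.3 (Exact replication)** The units of a set have the same pattern, as happens when $V_1=\dots=V_k$.

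Under these conditions, two distributions of patterns generate the same distribution of outcomes given treatments if and only if they are $k$-equivalent. Choosing each treatment in the light of earlier outcomes in the set would not separate them. The probability of any resulting record is a product of assignment probabilities and a joint probability of at most $k$ entries.

**THEOREM 4.1** For each class in Table 1, the least number of exact copies that decides interference is $\kappa$.

The answer inherits the asymmetry of interference, since it never depends on the number of levels of the interfering factor $B$. All proofs are in the supplementary material below.

### 4.1 A necessary and sufficient excess risk condition

Choose levels $a\ne a'$ and $b\neq b'$, and a set $S$ of levels of $A$, as follows.

- In $\mathcal F_1$ and $\mathcal F_2$, take $(a,a')=(1,m)$ and $S=\{a'\}$.
- In $\mathcal F_3$, take $\{a,a'\}=\{1,m\}$ and $S=\{a'\}$.
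- In $\mathcal F_4$, let $S$ contain all levels except $a$.
- In $\mathcal F_5$, let $S$ contain all levels.

Call the first unit of a set the *index* unit, and the other $\kappa-1$ its *companions*. For each $e\in S$, one companion receives treatment $(e,b)$. In $\mathcal F_3$, $\mathcal F_4$ and $\mathcal F_5$, one further companion receives $(a',b')$. Let $\Gamma$ be the event that the companions at level $b$ have outcome $0$ and the further companion, if present, has outcome $1$. Write $R^\Gamma$ for the risks of the index unit conditional on $\Gamma$.

**THEOREM 4.2** Assume Conditions 4.1 and 4.2, with $k=\kappa$. If, for some choice of levels as above, $\Gamma$ has positive probability and

$$R^\Gamma_{a'b'}-R^\Gamma_{ab'}-\sum_{e\in S}R^\Gamma_{eb}>0, \tag{4.1}$$

then interference occurs among the index units. If Condition 4.3 also holds, the converse is true.

In $\mathcal F_3$, inequality (4.1) is the usual three-term excess risk condition, within a stratum defined by two companions. Poor replication may conceal interference from this test, but it cannot create spurious evidence of it.

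### 4.2 Occurrence vs. prevalence

**THEOREM 4.3** The following hold for exact copies and all $m,n\ge2$.

1. In each class, $d$ is the least $k$ for which $k$-equivalent distributions must coincide. In particular, $\Delta_k=0$ for $k\ge d$.
2. In $\mathcal F_1$, $\Delta_2=0$.
3. There are absolute constants $K_1,K_2>0$ such that, in each of $\mathcal F_2,\dots,\mathcal F_5$,
$$\tfrac18\exp(-K_1k^2/d)\le\Delta_k\le20\exp(-K_2k^2/d)\qquad(1\le k\le d-2). \tag{4.2}$$
4. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\Delta_k\ge1-\varepsilon$ in these four classes whenever $k\le c_\varepsilon\sqrt d$.

Under the assumption of Berzuini and Dawid, then, triplets always determine whether the prevalence is zero. Yet if $B$ has enough levels, they may fail to distinguish a prevalence below 1% from one above 99%.

In $\mathcal F_4$, classifying a single context with certainty can require $mn$ copies, because the zero pattern must be distinguished from every pattern containing just one $1$. The proportion of interfering contexts is nevertheless determined, to any fixed accuracy, by $O(\sqrt{m+n})$ copies of each.

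### 4.3 Direct effects

Suppose that $Y_i=f(A_i,B_i,H_i,V_i)$, where $H_i$ is a discrete, possibly stochastic, mediator. Assume Conditions 4.1 and 4.2 with the $H_i$ included among the treatments. On conditioning on $H_1=\dots=H_k=h$, the theorems apply to the patterns $f(a,b,h,V_i)$, and hence to interference between direct effects controlled for $H$. Condition 4.3 is then needed only for these patterns.

## 5. ILLUSTRATIONS

In the electrical example of Berzuini and Dawid, $A$ has four levels and $B$ has two. Suppose that we sample devices with these controls and know nothing about their wiring. Four copies of each device are then necessary and sufficient to decide whether $A$ interferes with $B$. Deciding whether $B$ interferes with $A$ takes six.

For an example of ambiguity in prevalence, let $A$ be a binary exposure and let $B$ index ten drugs. The outcome never occurs without exposure, and drug 1 always prevents it. In a given context, $W$ of the other nine drugs fail to prevent it, all subsets of size $W$ being equally likely. Interference holds exactly when $W\ge1$. Compare

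$$P:\ W=0,3,9\text{ with probabilities }\tfrac{32}{81},\tfrac{42}{81},\tfrac{7}{81};\qquad Q:\ W=1,7\text{ with probabilities }\tfrac{63}{81},\tfrac{18}{81}.$$

Under both distributions the first three moments of $W$ are $189/81$, $945/81$ and $6237/81$. By exchangeability, $P$ and $Q$ are 3-equivalent. Triplets establish interference here, but cannot tell whether its prevalence is $49/81$ or $1$.

## 6. DISCUSSION

Replication gives an operational use to the assumption that contexts are real. It also makes that assumption open to criticism, since exact copies given the same treatment must agree. Disagreement shows that the shared variables do not determine the response. In that case the sufficiency part of Theorem 4.2 still applies.

Our results have two main limitations. First, exact replication is an idealization, more credible in the laboratory than in human twins. Second, we have counted the copies needed per context when the distribution of the data is known. The polynomials behind Theorem 4.3 may have large coefficients, so the corresponding estimators may need very many sets. We have not determined the best balance between the number of sets and their size.

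## SUPPLEMENTARY MATERIAL

### S.1 Preliminaries

Polynomials are in the entries of $F$. Two distributions are $k$-equivalent exactly when they give equal expectations to all polynomials of degree at most $k$. Linear programming duality gives, on any class $\mathcal F$,

$$\Delta_k=2\max_\mu\Big|\sum_F\mu(F)I(F)\Big|=2\min_{\deg g\le k}\ \max_{F\in\mathcal F}|I(F)-g(F)|. \tag{S.1}$$

Here $\mu$ ranges over signed measures on $\mathcal F$ with $\sum|\mu|\le1$ that annihilate polynomials of degree at most $k$. These are precisely the measures $(P-Q)/2$ with $P,Q$ being $k$-equivalent. This duality is standard; see Bogdanov and others (2016).

An *$r$-cube* is a family of distinct patterns, indexed by $z\in\{0,1\}^r$, in which each entry is either constant or a coordinate of $z$. The uniform distributions on its even and odd halves, defined by the parity of $\sum z_i$, are $(r-1)$-equivalent.

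We shall repeatedly use the patterns $F(x,y)$ whose last row is $x\in\{0,1\}^n$ and whose row $a<m$ is constant, with value $y_a$. They satisfy

$$I\{F(x,y)\}=1\iff y=0\text{ and }x\text{ is non-constant}. \tag{S.2}$$

They lie in $\mathcal F_2$ if $y=0$, in $\mathcal F_3$ if the $y_a$ are equal, and always in $\mathcal F_4$. This gives a $d$-cube in each of these classes. Class $\mathcal F_5$ is itself a $d$-cube.

### S.2 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.2.* Put

$$D(F)=F_{a'b'}-F_{ab'}-\sum_{e\in S}F_{eb}.$$

This is an integer no greater than $1$. If it equals $1$, then $F_{a'b'}=1$, $F_{ab'}=0$ and $F_{eb}=0$ for $e\in S$, so column $b'$ is non-constant. Column $b$ is zero: by monotonicity in $\mathcal F_1,\mathcal F_2,\mathcal F_3$, by the exclusion of (3.1) in $\mathcal F_4$, and directly in $\mathcal F_5$. Hence $D\le I$.

By Conditions 4.1 and 4.2, the left side of (4.1) is $E\{D(F)\mid\Gamma\}$, where $F$ is the pattern of the index unit and $\Gamma$ is regarded as an event concerning the companions' patterns. This proves sufficiency.

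Under exact replication, $D\ge0$ on $\Gamma$. Indeed, on that event $D=F_{mb'}-F_{1b'}$ in the first two classes, and $D=1-F_{ab'}$ in the others. Every interfering pattern satisfies $\Gamma$ and $D=1$ for some permitted choice of levels: take a zero column $b$, a non-constant column $b'$, and $a,a'$ with $F_{ab'}=0$ and $F_{a'b'}=1$. If $\pi>0$, one such pattern has positive probability, and (4.1) follows. ∎

*Proof of Theorem 4.1.* Theorem 4.2 shows that $\kappa$ copies suffice. We construct $(\kappa-1)$-equivalent pairs of which exactly one has $\pi=0$.

For $\mathcal F_1$ and $\mathcal F_2$, take the 2-cube with $F_{mn}=1$, with $F_{an}=z_1$ for $a<m$, with $F_{mb}=z_2$ for $b<n$, and with zeros elsewhere. Only $z=(0,0)$ shows interference, so its two halves are the required pair.

For $\mathcal F_4$, take $F(x,y)$ with $x=(x_1,x_2,\dots,x_2)$. This is an $(m+1)$-cube. By (S.2) its interfering patterns have $y=0$ and $x_1\ne x_2$, so they all lie in the odd half. For $\mathcal F_3$, replace the $y_a$ by a single coordinate, obtaining a 3-cube with the same property.

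For $\mathcal F_5$, let the first two columns be $u,w\in\{0,1\}^m$, and fill the others with ones. On $\{0,1\}^m$ define the signed measures

$$\chi(u)=(-1)^{\sum u_i},\qquad\lambda=\sum_{i=1}^m\delta_{e_i}-\delta_{\mathbf 1}-(m-1)\delta_{\mathbf 0},$$

where $\delta$ denotes a point mass and $e_i$ a unit vector. They annihilate polynomials of degree less than $m$ and less than $2$, respectively. Since $2m\ge m+2$, the measure

$$\mu=\chi\otimes\lambda+\lambda\otimes\chi+(m-1)\,\chi\otimes\chi$$

annihilates polynomials of degree at most $m+1$.

Interference holds when one of $u,w$ is zero and the other is non-constant. For non-constant $w$,

$$\mu(\mathbf 0,w)=\mu(w,\mathbf 0)=\lambda(w)\ge0,$$

with strict inequality at unit vectors. The normalized positive and negative parts of $\mu$ are therefore the required pair. ∎

### S.3 Proof of Theorem 4.3, parts 1 and 2

For part 1 we use an argument of Gurvits and of Smolensky (see Moran and Rashtchian, 2015). For nested matrices, the resulting degree bound is also a case of a theorem of Varchenko and Gelfand (1987).

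Call a set of cells *shattered* if the class realizes every assignment of values to it. If a set is not shattered, the indicator of a missing assignment vanishes on the class. Expanding this indicator expresses the product of the entries in the set as a polynomial of lower degree. So if shattered sets have at most $d$ cells, every function on the class has degree at most $d$, and $d$-equivalent distributions coincide.

It remains to bound the size of a shattered set.

- In $\mathcal F_1$ it has at most one cell in each row and each column.
- In $\mathcal F_2$ it has at most one cell in each column.
- In $\mathcal F_3$ no column contains three of its cells, and at most one column contains two.
- In $\mathcal F_5$ the bound $mn$ is trivial.

In $\mathcal F_4$ the supports of the rows are ordered by inclusion. After permuting the columns, row $a$ therefore has support $\{1,\dots,r_a\}$, where $r_a$ is its sum. Consequently there are distinct *scores* $\xi_a,\eta_b$ with

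$$F_{ab}=1\iff\xi_a>\eta_b. \tag{S.3}$$

Conversely, every matrix of this form is nested. Regard cells as edges joining rows to columns. By (S.3), a cycle cannot carry alternating values. A shattered set is thus a forest, with at most $m+n-1$ edges.

Fewer than $d$ copies do not suffice, because each class contains a $d$-cube. For $\mathcal F_1$, leave the cells with $a+b=d+1$ free, with zeros where $a+b$ is smaller and ones where it is larger. The other cubes were given in § S.1.

Part 2 follows from the quadratic identity

$$I(F)=F_{mn}-F_{m1}-\sum_{b=2}^nF_{1b}(1-F_{m,b-1})\qquad(F\in\mathcal F_1).$$

Here $F_{mn}-F_{m1}$ indicates that $F$ is non-zero and has a zero column. The sum indicates that, in addition, its first non-zero column consists of ones, which is the case in which all columns are constant. ∎

### S.4 Lower bounds on the ambiguity

For $p$ groups of $q$ bits, let $\Phi_{p,q}$ indicate that every group contains a $1$. We use one substantial published result.

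**AND–OR THEOREM** (Sherstov, 2013a,b; Bun and Thaler, 2015). There are absolute constants $\gamma,\gamma'>0$ such that the least degree of a polynomial uniformly within $1/3$ of $\Phi_{p,q}$ on $\{0,1\}^{pq}$ lies between $\gamma\sqrt{pq}$ and $\gamma'\sqrt{pq}$.

In each of $\mathcal F_2,\dots,\mathcal F_5$ there is a cube on which $I$ or $1-I$ equals some $\Phi_{p,q}$ with $pq\ge d/3$.

- In $\mathcal F_2$ and $\mathcal F_3$, setting $y=0$ and $x_n=0$ in (S.2) gives $I=\Phi_{1,n-1}$.
- In $\mathcal F_4$, use the same cube if $n\ge m$. Otherwise fix a non-constant $x$, giving $1-I=\Phi_{1,m-1}$.
- In $\mathcal F_5$, fixing a non-constant last column gives $1-I=\Phi_{n-1,m}$.

*Proof of part 4.* If $\Delta_k<1-\varepsilon$, then by (S.1) a polynomial of degree at most $k$ is within $(1-\varepsilon)/2$ of $I$. By the Weierstrass theorem, composing it with a univariate polynomial depending only on $\varepsilon$ reduces the error to $1/3$. The AND–OR theorem then gives $k>c_\varepsilon\sqrt d$ for a suitable $c_\varepsilon$. ∎

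*Proof of the lower bound in (4.2).* We first show that

$$\Delta_k\ge2^{-(d-2)}\qquad(k\le d-2). \tag{S.4}$$

It suffices to find a $(d-1)$-cube with an odd number of interfering patterns, since its two halves then contain different numbers of them. In $\mathcal F_2,\mathcal F_3,\mathcal F_4$, set $x_n=0$ in the $d$-cube of § S.1, which leaves $2^{n-1}-1$ interfering patterns. In $\mathcal F_5$, set one entry to $0$. The number of non-interfering patterns is then $(2^{m-1}-1)(2^m-1)^{n-1}+2^{n-1}$, which is odd.

Next, call $\mu$ an *$(r,e)$-witness* for a function $g$, where $r>0$, if $\sum|\mu|\le1$, $|\sum\mu g|\ge e$, and $\mu$ annihilates polynomials of degree less than $r$. The functions $g$ and $1-g$ have the same witnesses. For functions of disjoint variables, the product of an $(r,e)$-witness and an $(r',e')$-witness is an $(r+r',ee')$-witness for their product. By duality, $\Phi_{p,q}$ has a $(\gamma\sqrt{pq},1/3)$-witness.

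We claim that it has a $(\tfrac12\gamma\sqrt{pqL},\,3^{-L})$-witness for every integer $1\le L\le pq$.

- If $L\le p$, fixing surplus bits reduces $\Phi_{p,q}$ to a product of $L$ copies of $\Phi_{\lfloor p/L\rfloor,q}$. The product witness has $r\ge\gamma\sqrt{pqL/2}$ and $e=3^{-L}$.
- If $L>p$, put $h=\lfloor L/p\rfloor$. Each of the $p$ factors $\Phi_{1,q}$ restricts to one minus a product of $h$ copies of $1-\Phi_{1,\lfloor q/h\rfloor}$. We obtain $r\ge\gamma ph\sqrt{q/(2h)}$ and $e=3^{-ph}$. These suffice because $L/2\le ph\le L$.

Now take $L=1+\lfloor4k^2/(\gamma^2pq)\rfloor$. If $L\le pq$, the claim and (S.1) give $\Delta_k\ge3^{-L}$. Otherwise $L>d/3$, and (S.4) gives $\Delta_k\ge8^{-L}$. Since $L\le1+12k^2/(\gamma^2d)$, the bound follows. ∎

### S.5 Two polynomials on nested matrices

Let $N(F)$ indicate that $F$ has no zero column, $M(F)$ that all its rows are equal, and $J(F)$ that all its entries are $1$. Then

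$$I=1-N-M+J. \tag{S.5}$$

In this section $F$ is any non-empty nested matrix, and $\ell$ is its total number of rows and columns. A *scale* is a number $s=2^j\le\ell$, with $j\ge0$ an integer.

For each scale there is a univariate polynomial $u_s$, of degree at most $\sqrt{\ell/s}$, such that

$$\frac1{2(t+s)}\le u_s(t)\le\frac1{t+s}\qquad(0\le t\le\ell). \tag{S.6}$$

To construct it, let $T_h$ be the Chebyshev polynomial of degree $h=\lceil\sqrt{\ell/s}\rceil$, and put

$$u_s(t)=\frac3{4(t+s)}\left\{1-\frac{T_h(1-2t/\ell)}{T_h(1+2s/\ell)}\right\}.$$

The expression in braces vanishes at $t=-s$, so $u_s$ is a polynomial of degree $h-1$. On $[0,\ell]$ that expression lies in $[2/3,4/3]$, because $|T_h|\le1$ on $[-1,1]$ and $T_h(1+2s/\ell)\ge1+2h^2s/\ell\ge3$.

**LEMMA S.1** On nested matrices, $J$ is within $1/3$ of a polynomial of degree $O(\sqrt\ell)$.

*Proof.* The complement of a nested matrix is nested, so it suffices to approximate the indicator of $F=0$. With row sums $r_a$ and column sums $c_b$, define

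$$X_s=\frac s2\sum_{a,b}F_{ab}\,u_s(r_a)u_s(c_b)\{u_s(r_a)+u_s(c_b)\}.$$

This polynomial has degree at most $4\sqrt{\ell/s}$, and is unchanged by permutations of rows or columns. Order the columns so that $F_{ab}=1$ implies $r_a\ge b$. Then

$$s\sum_{a,b}F_{ab}\,u_s(r_a)^2u_s(c_b)\le s\sum_b\frac1{(b+s)^2}\,\frac{c_b}{c_b+s}\le1.$$

The same bound holds with rows and columns exchanged, so $0\le X_s\le1$.

Suppose that $F$ contains $w>0$ ones. For a cell containing a $1$, choose the scale with $s\le\min(r_a,c_b)<2s$. By (S.6),

$$u_s(r_a)\ge\frac1{4r_a},\qquad u_s(c_b)\ge\frac1{4c_b},\qquad s\{u_s(r_a)+u_s(c_b)\}\ge\frac16.$$

The cell therefore contributes at least $1/(192r_ac_b)$ to $X_s$. By the Cauchy–Schwarz inequality,

$$w^2\le\Big(\sum_{F_{ab}=1}\frac1{r_ac_b}\Big)\Big(\sum_{F_{ab}=1}r_ac_b\Big)\le w^2\sum_{F_{ab}=1}\frac1{r_ac_b}.$$

Hence $\sum_sX_s\ge1/192$.

The polynomial $\prod_s(1-X_s)^{384}$ thus equals $1$ at $F=0$ and lies in $[0,e^{-2}]$ at every other nested matrix. Its degree is $O(\sum_j\sqrt{\ell/2^j})=O(\sqrt\ell)$. ∎

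**LEMMA S.2** On nested matrices, $N$ is within $1/3$ of a polynomial of degree $O(\sqrt\ell)$.

*Proof.* We use a Markov chain whose transition probabilities are polynomials. Its strategy of moving to a random higher element is borrowed from the minimum-finding algorithm of Dürr and Høyer (1996).

The states are of two kinds, rows and columns. From column $b$ a move to row $a$ is allowed if $F_{ab}=1$. From row $a$ a move to column $b$ is allowed if $F_{ab}=0$. By (S.3), the allowed moves lead to the states of the opposite kind with higher scores. Let $t_v$ be the number of moves allowed from $v$, a polynomial of degree at most one. If $t_v=0$, then $v$ is a row of ones or a zero column, and $N(F)$ is $1$ or $0$ accordingly.

A step at scale $s$ makes each allowed move with probability $u_s(t_v)$, and otherwise stays put. By (S.6) these are valid transition probabilities, and the chain moves with probability at least $1/4$ if $t_v\ge s$. They are polynomials in $F$ of degree at most $2\sqrt{\ell/s}$.

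Start at row 1 and visit the scales in decreasing order, taking $384(j+2)$ steps at $s=2^j$. Say that scale $s$ *succeeds* if, by the end of its steps, the chain has ever visited a state with $t_v<s$.

Suppose that a state $v_0$ with $t_{v_0}<2s$ has been visited when scale $s$ begins. This holds automatically at the largest scale, and at any other scale if its predecessor succeeded. Since scores increase, every later state of the same kind as $v_0$ also has $t_v<2s$. Unless success comes sooner, the following sequence produces it.

1. At most one move brings the chain to a state $v$ of that kind, with $s\le t_v<2s$.
2. The next move leads to one of the $s$ highest states of the opposite kind. Given that a move is made, this has probability $s/t_v\ge1/2$.
3. One more move reaches a state with at most $s-1$ states of the opposite kind above it.

So each block of three steps produces success with conditional probability at least $4^{-3}/2=1/128$. The probability that some scale fails is therefore at most $\sum_{j\ge0}e^{-(j+2)}<1/3$.

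If scale $1$ succeeds, the chain is absorbed at a state with $t_v=0$. The probability that it finishes at a row is thus within $1/3$ of $N(F)$. This probability is a polynomial of degree $O\{\sum_j(j+2)\sqrt{\ell/2^j}\}=O(\sqrt\ell)$. ∎

### S.6 Upper bounds on the ambiguity

The next lemma uses the series method of Sherstov (2013b).

**LEMMA S.3** Let $L\ge1$ be an integer. Suppose that, on some class, $g$ is a sum of at most $9^L$ terms, each being plus or minus a product of at most $2L$ binary functions. Suppose that each of these functions is within $1/3$ of a polynomial of degree at most $D$. Then $g$ is within $2^{-L}$ of a polynomial of degree $O(LD)$.

*Proof.* By composition with a fixed univariate polynomial, each binary function $x$ has an approximant $y\in[0,1]$ of degree $O(D)$ with $|x-y|\le1/16$. The binomial series for $\{1-4y(1-y)\}^{-1/2}=|2y-1|^{-1}$ gives

$$x=y+(y-\tfrac12)\sum_{j\ge1}\binom{2j}j\{y(1-y)\}^j.$$

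Counting $y$ as term $0$, term $j$ has degree $2j+1$ in $y$ and absolute value at most $4^{-j}$.

Multiply the series for the factors of one product, and retain the terms whose indices sum to at most $7L$. The result has degree at most $16L$ in the approximants. Its error is at most $2^{-7L}(\sum_{j\ge0}2^{-j})^{2L}=2^{-5L}$. The total error is therefore at most $(9/32)^L\le2^{-L}$. ∎

We now show that in $\mathcal F_2,\dots,\mathcal F_5$, for every integer $1\le L\le d$,

$$I\text{ is within }5\cdot2^{-L}\text{ of a polynomial of degree at most }K\sqrt{dL}, \tag{S.7}$$

where $K\ge1$ is an absolute constant.

*Class $\mathcal F_4$.* Split the rows into $\min(L,m)$ nearly equal groups and the columns into $\min(L,n)$ nearly equal groups. Each resulting block is nested and has $O(d/L)$ rows and columns. Let $G_{ij}$ and $G'_{ij}$ be the values of $J$ and $N$ on block $(i,j)$. By Lemmas S.1 and S.2, each is within $1/3$ of a polynomial of degree $O(\sqrt{d/L})$.

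In terms of the scores within a block, $G_{ij}$ indicates $\min\xi>\max\eta$, and $G'_{ij}$ indicates $\max\xi>\max\eta$. Thus $G$ and $G'$ are nested, with $J(F)=J(G)$ and $N(F)=N(G')$.

Let $J_{ij}$ indicate that the leading $i\times j$ submatrix of $G$ consists of ones, with $J_{ij}=1$ if $ij=0$. For $i,j\ge1$ we claim that

$$J_{ij}=G_{ij}\,(J_{i-1,j}+J_{i,j-1}-J_{i-1,j-1}).$$

This could fail only if $G_{ij}=J_{i-1,j-1}=1$ and $J_{i-1,j}=J_{i,j-1}=0$. There would then be $a<i$ and $b<j$ with $G_{aj}=G_{ib}=0$ and $G_{ab}=G_{ij}=1$, contrary to nestedness. Iterating the identity writes $J(G)$ as a sum of at most $9^L$ signed products of at most $2L$ entries.

To evaluate $N(G')$, inspect the entry in the first remaining row and first remaining column. Discard the column if this entry is $1$, and the row if it is $0$. Repeat until the rows or the columns are exhausted. The highest score is never discarded, so $N(G')=1$ exactly when the columns run out first. At most $2L$ entries are inspected. Summing over the sequences of inspected values that give $N(G')=1$ writes it as a sum of at most $4^L$ products of at most $2L$ entries or their complements.

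Lemma S.3 now approximates $J$ and $N$ within $2^{-L}$, in degree $O(L\sqrt{d/L})=O(\sqrt{dL})$.

Finally, $M(F)=J(F')J(F'')$, where

$$F'_{ab}=1-F_{ab}(1-F_{1b}),\qquad F''_{ab}=1-(1-F_{ab})F_{1b}.$$

These matrices are nested, because they arise from the complement of $F$ and from $F$ by replacing some columns with ones. Their entries are quadratic. Hence $M$ is approximated within $3\cdot2^{-L}$ in degree $O(\sqrt{dL})$, and (S.5) gives (S.7).

*Classes $\mathcal F_2$ and $\mathcal F_3$.* By monotonicity, $I(F)$ is unchanged if we delete all rows except the first and last. Apply the preceding case to this nested $2\times n$ matrix.

*Class $\mathcal F_5$.* Here $N=\Phi_{n,m}$ and $J=\Phi_{mn,1}$. Also $M$ is $\Phi_{mn,1}$ evaluated at the quadratic bits $1-(F_{ab}-F_{1b})^2$. It therefore suffices to treat $\Phi_{p,q}$ with $pq=d$.

If $L\le p$, this is a product of $L$ functions of the same form, each on $O(d/L)$ bits. If $L>p$, split each group into $\lceil L/p\rceil$ nearly equal parts. Then $\Phi_{p,q}$ is a binary function of at most $2L$ disjunctions, each of $O(d/L)$ bits. It is consequently a sum of at most $4^L$ products of at most $2L$ such disjunctions or their complements. In either case the AND–OR theorem and Lemma S.3 give (S.7).

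*Proof of the upper bound in (4.2).* Take $L=\lfloor k^2/(K^2d)\rfloor$, so that $L\le d$. By (S.1) and (S.7), $\Delta_k\le10\cdot2^{-L}$, a bound that is trivial if $L=0$. Hence $\Delta_k\le20\cdot2^{-k^2/(K^2d)}$. This completes the proof of Theorem 4.3. ∎
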